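# How Large Is the Fairness-Quality Trade-off in Clustering?

Claude

*Autonomous unpublished manuscript*

## Abstract

Hakim, Stoica, Papadimitriou and Yannakakis compute the Pareto front between cost and fairness, for $n$ points from $l$ groups and $k$ given centers, by examining about $n^{l(k-1)}$ patterns. We ask how many points this front can actually have. For the sum of proportional violations the answer is $n^{k+O(1)}$, whatever the number of groups: the maximum lies between $\Omega(n^{k-1})$ and $O(n^{k+2})$. We also compute this front in time $n^{k+O(1)}$ for fixed $k$ and $l$, and rule out unconditionally a running time such as $2^kn^3$. For two clusters and two groups we find the exact order of the maximum under five standard objectives. It is $\Theta(n^{4/3})$ for the three that judge a clustering by its worst cluster, including balance, and $\Theta(n^{3/2})$ for the two that sum over clusters. These fronts can be listed in time nearly linear in the input and output.

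## 1 Introduction

When people are assigned to schools or clinics, the cheapest assignment may represent demographic groups very unevenly. Hakim et al. [1] propose showing the decision-maker every undominated combination of cost and fairness, that is, the entire *Pareto front*. Their algorithm finds the cheapest assignment for each *pattern*, the table recording how many members of each group each cluster receives. It then discards the dominated patterns.

How much is left after the discarding? The answer is the number of choices that the decision-maker really has, and it bounds from below the running time of any algorithm. The obvious estimates count patterns, or count the values of the fairness objective. We show that both can be too large by a polynomial factor.

### 1.1 Our contributions

The table gives the largest possible size of the front. The objectives are defined in Section 2.

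| Setting | Objective | Bound from [1] | This paper |
|---|---|---|---|
| fixed $k,l\ge2$ | Utilitarian-Sum | $O(n^{l(k-1)})$ | $\Omega(n^{k-1})$ and $O(n^{k+2})$ |
| $k=l=2$ | Balance, Egalitarian, Utilitarian | $O(n^2)$ | $\Theta(n^{4/3})$ |
| $k=l=2$ | Utilitarian-Sum, Egalitarian-Sum | $O(n^2)$ | $\Theta(n^{3/2})$ |
| $l=2$, $k$ unrestricted | Balance | $O(n^2)$ | $\Theta(n^2)$ |

The first row determines the exponent up to an additive constant. It comes with an algorithm whose exponent is also $k+O(1)$, in place of $l(k-1)$. It answers negatively the question in [1] of whether the front can always be computed in a time like $O(2^kn^3)$.

The next two rows cover the setting, and all five objectives, of the main experiments in [1]. They give subquadratic algorithms whose worst-case running times are optimal up to factors polynomial in $\log n$ and the bit length of the input numbers.

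### 1.2 Related work

Balance is due to Chierichetti et al. [2], and the proportional violation objectives to Esmaeili et al. [3]. Fair assignment to given centers is NP-hard [4]. Bandyapadhyay, Fomin and Simonov [5] solve it in fixed-parameter time, for given bounds on each cluster's proportions, by a mixed-integer program whose integer variables are the pattern. We use their formulation as a subroutine. It does not directly express a bound on a sum of violations, which is a nonconvex constraint. The trade-off has also been explored heuristically [6, 7].

The closest work is [1, Section 3.3]. It bounds the Balance and Egalitarian fronts by $O(n^2)$, and suggests without a construction that summed objectives may have exponential fronts. In multi-objective optimization, fronts have been bounded through the number of objective values [8] and under random perturbations [9]. Our bounds hold for worst-case costs.

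We borrow two counting ideas. One is to take midpoints of lattice points of equal parity, as in the midpoint lemma of Lubin, Zadik and Vielma [10]. The other is the theorem of Kruyswijk and Meijer [11], sharpened by Balazard and Martin [12], that the least denominator of a fraction in an interval of length $\varepsilon$ averages $\Theta(\varepsilon^{-1/2})$. We prove the variant that we need.

## 2 Preliminaries

**Assignment problem.** There are $n$ points in $l$ disjoint groups, and $k$ fixed centers. A point pays the $p$-th power of its distance to its assigned center, where $1\le p<\infty$. The cost is the total payment; taking its $p$-th root would not affect dominance.

A *pattern* $P$ lists the number $P[i,j]$ of points of group $j$ in cluster $i$. We write $n_i$ for the size of cluster $i$, and $c(P)$ for the least cost of an assignment with pattern $P$. In running times, $L$ bounds the bit length of the payments, scaled to integers, and of the rational parameters below.

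**Pareto front.** Let $f$ be a function of the pattern, to be minimized. A pattern *dominates* another if it is no worse in both $c$ and $f$, and better in one. The *front* is the set of pairs $(c(P),f(P))$ over undominated patterns $P$. Computing it means listing these pairs, with one pattern for each.

**Fairness objectives.** Empty clusters are allowed and ignored. For two groups, the balance of a cluster is its smaller group count divided by its larger one. *Balance* is the least balance of any cluster, and $f$ is its negative.

Given bounds $0\le\beta_j\le\min(\alpha_j,1)$, the violation of group $j$ in cluster $i$ is
$$\Delta_{ij}=\max\{0,\;P[i,j]/n_i-\alpha_j,\;\beta_j-P[i,j]/n_i\}.$$
The four violation objectives are:

- *Egalitarian:* $\max_{i,j}\Delta_{ij}$.
- *Utilitarian:* $\sum_j\max_i\Delta_{ij}$.
- *Egalitarian-Sum:* $\max_j\sum_i\Delta_{ij}$.
- *Utilitarian-Sum:* $\sum_{i,j}\Delta_{ij}$.

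The *standard bounds*, used in [1], are $\alpha_j=(1+\delta)\pi_j$ and $\beta_j=(1-\delta)\pi_j$, where $\pi_j$ is the population share of group $j$. Our lower bounds for violation objectives hold with standard bounds, equal group sizes, and any fixed $\delta\in(0,1/10]$. All our lower bounds hold in Euclidean space.

## 3 Bounding and Computing the Pareto Front

Full proofs are given in Appendix A.

### 3.1 Summed Violations for Any Number of Clusters

**Theorem 3.1.** *For Utilitarian-Sum with arbitrary bounds, the front has at most $2^{O(kl)}n^{k+2}$ points. It can be computed in time $A(k,l)\,n^k(nL)^{O(1)}$, where $A$ depends only on $k,l$ and the constant in the exponent is absolute.*

**Proof Sketch:** Once we know which bounds are violated, each cluster contributes one ratio to $f$, up to a constant. Fixing the $k$ numerators leaves a strongly convex function of the cluster sizes. Two undominated patterns with equal numerators and parities must then be well separated in fairness, or their midpoint would dominate one of them.

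For two groups with standard bounds, the theorem also covers Egalitarian-Sum. That objective counts only the violations of the smaller group, so it equals Utilitarian-Sum with bounds $[0,1]$ on the other group.

**Theorem 3.2.** *For all fixed $k,l\ge2$, the fronts of Utilitarian-Sum and Egalitarian-Sum can have $\Omega(n^{k-1})$ points. Hence no algorithm computes them in time $A(k,l)$ times a fixed polynomial in the input length.*

**Proof Sketch:** Adding majority points to a cluster increases its violation concavely. A convex assignment cost can offset this increase exactly, in $k-1$ clusters at once.

### 3.2 Exact Orders for Two Clusters

Here $k=l=2$ and the bounds are standard. Maxima are over instances with at most $n$ points, and the stated orders are attained on a line.

**Theorem 3.3.** *For Balance, Egalitarian and Utilitarian, the maximum size of the front is $\Theta(n^{4/3})$.*

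**Proof Sketch:** Suppose that a fraction with a small denominator lies between the group ratios of two undominated patterns. It describes a small batch of people. Under suitable conditions we can add the batch to one pattern and remove it from the other, lowering their total cost and harming the fairness of neither. Such fractions are plentiful, which limits the number of undominated patterns.

**Theorem 3.4.** *For Utilitarian-Sum and Egalitarian-Sum, the maximum size of the front is $\Theta(n^{3/2})$.*

**Proof Sketch:** Where both clusters are in violation, the level sets of $f$ are curved, and the midpoint argument applies. For the lower bound, a slightly tilted linear cost makes $\Omega(\sqrt n)$ patterns undominated on each of $\Omega(n)$ lattice lines.

**Theorem 3.5.** *For each of the five objectives, a front with $T$ points can be computed in time $(n+T)(L+\log n)^{O(1)}$.*

### 3.3 Balance with Many Clusters

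The quadratic bound for Balance cannot be improved without restricting $k$.

**Theorem 3.6.** *With two groups and no restriction on $k$, the maximum size of the Balance front is $\Theta(n^2)$.*

**Proof Sketch:** A chain of small clusters makes the total cost equal to the logarithm of the balance of one main cluster. Every available ratio up to $1/2$ is then undominated.

## 4 Discussion

For Utilitarian-Sum, the number of clusters must appear in the exponent of the running time, while the number of groups need not. Our algorithms return the exact assignment front. They can therefore replace the dynamic program in the approximation of [1] for the clustering problem, where centers must also be chosen.

Some gaps remain. The exponents in Theorems 3.1 and 3.2 differ by three, and Theorem 3.1 does not cover Egalitarian-Sum with $l\ge3$. For Balance with fixed $k\ge3$, we know only that the order lies between $n^{4/3}$ and $n^2$. Finally, Theorem 3.2 concerns the whole front. It does not settle the parameterized complexity of finding a single point on it.

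## A Complete Proofs

### A.1 Common tools

**Lemma A.1.** *If patterns $P,Q$ are congruent modulo 2 entrywise, then $M=(P+Q)/2$ is a pattern and $c(M)\le(c(P)+c(Q))/2$. If also $c(Q)<c(P)$ and $M$ does not dominate $P$, then $f(M)>f(P)$.*

*Proof.* Averaging optimal assignments for $P$ and $Q$ gives a fractional assignment with the integer pattern $M$. Transportation polytopes with integer margins are integral, which gives the first claim. Under the extra hypothesis $c(M)<c(P)$, and the second claim follows. ∎

**Realizing costs.** In constructions we prescribe an arbitrary payment vector $\gamma\in\mathbb R^k$ for each point. This is legitimate, since dominance is unchanged by scaling all payments or by adding a constant to all payments of one point.

Indeed, take the unit vectors of $\mathbb R^k$ as centers. The map from a location to its payment vector has Jacobian $-pI$ at the origin. Its image thus contains $\mathbf 1+\eta\gamma$ for all small $\eta>0$. For $p=2$, the location $-\gamma/2$ works directly. For $k=2$, the segment between two centers suffices, because the difference of the two payments takes every small value there.

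We *forbid* a cluster to a point by a huge payment, and a point with only one allowed cluster is *tied* to it. Allowed payments are zero unless specified. An assignment that uses a forbidden cluster costs more than every legal assignment, so it cannot dominate one.

**Listing a front.** Suppose we can find a pattern with $c\le C$ and $f\le F$, or report that none exists. By binary search, find the least cost among patterns fairer than the last point listed, and then the least $f$ at that cost. Repeating this lists the front. If $f$ and $c$ have range at most $2^b$ and their distinct values differ by at least $2^{-b}$, each point takes $O(b)$ queries.

### A.2 Any number of clusters

*Proof of Theorem 3.1.* For each nonempty cluster $i$, put $\epsilon_{ij}=1$ if $P[i,j]>\alpha_jn_i$, put $\epsilon_{ij}=-1$ if $P[i,j]<\beta_jn_i$, and put $\epsilon_{ij}=0$ otherwise. Define the integer
$$t_i=\sum_j(2+\epsilon_{ij})P[i,j]\in[n_i,3n_i].$$
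A *slice* consists of all patterns with given empty clusters, given signs $\epsilon_{ij}$ and given values $t_i$. There are at most $2^k3^{kl}(3n)^k$ slices. Each is defined by linear equations and inequalities, so it contains all integer midpoints of its members. On a slice,
$$f(P)=\text{const}+\sum_{i\text{ nonempty}}t_i/n_i. \tag{1}$$

We bound the front of each slice on its own. Let $P,Q$ represent two of its points, with $f(P)<f(Q)$ and $P\equiv Q\pmod 2$, and let $M$ be their midpoint. By (1), some cluster $i$ has different sizes in $P$ and $Q$, say $s\pm d$ with $d\ge1$. Since $t_i\ge s$,
$$\frac12\Big(\frac{t_i}{s-d}+\frac{t_i}{s+d}\Big)-\frac{t_i}s=\frac{t_id^2}{s(s^2-d^2)}\ge\frac1{n^2}.$$
The other terms of (1) are convex in the sizes. Together with Lemma A.1, this gives
$$f(P)<f(M)\le\frac{f(P)+f(Q)}2-\frac1{n^2}.$$
Thus $f(Q)-f(P)>2/n^2$. As $0\le f\le kl$, the front of a slice has at most $2^{kl}(kln^2/2+1)$ points. The full front lies in the union of these fronts, which proves the size bound.

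For the algorithm, we answer a query $(C,F)$ within a slice by a mixed-integer linear program, extending that of [5]. Its $kl$ integer variables are the entries of $P$, restricted to the slice. Strict inequalities become weak ones after clearing denominators. Continuous variables describe a fractional assignment with pattern $P$ and cost at most $C$.

For each nonempty cluster, a further continuous variable $y_i$ is required to lie above all lines through consecutive integer points of the graph of $s\mapsto t_i/s$ on $[1,n+1]$, evaluated at $n_i$. For integer $n_i$ this says exactly that $y_i\ge t_i/n_i$. By (1), the condition $f\le F$ is now a linear bound on $\sum_i y_i$.

Mixed-integer feasibility is solvable in time a function of the number of integer variables times a fixed polynomial in the input length [13]. Distinct values of (1) differ by at least $n^{-2k}$. So we can list the front of each slice in time $A(k,l)(nL)^{O(1)}$. Sorting the union and deleting dominated points completes the algorithm. ∎

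*Proof of Theorem 3.2.* Put $\lambda=4l$ and let $m$ be large. To each cluster $i<k$, tie $m$ points of group 1 and $(\lambda-1)m$ points of group 2. Give it also a pool of $\lambda m$ points of group 2, allowed in clusters $i$ and $k$. In cluster $i$, the $q$-th pool point pays
$$\frac m{\lambda m+q}-\frac m{\lambda m+q-1}.$$
Tie further points to cluster $k$ until each group has $Km$ points. If the constant $K=K(k,l,\delta)$ is large enough, cluster $k$ has no violation in any legal assignment. Note that $n=\Theta(m)$.

The sizes $n_1,\dots,n_{k-1}$ range independently over the integers in $[\lambda m,2\lambda m]$. Put $x_i=m/n_i\le1/(4l)$. Pool payments increase with $q$ and telescope, so the least cost for given sizes is $\text{const}+\sum_{i<k}x_i$.

Write $\alpha=(1+\delta)/l$ and $\beta=(1-\delta)/l$. In cluster $i<k$, the violations are $\beta-x_i$ for group 1, $1-\alpha-x_i$ for group 2, and $\beta$ for any other group. Since $\alpha+\beta=2/l$, that of group 2 is largest. Hence Utilitarian-Sum is $\text{const}-2\sum x_i$, and Egalitarian-Sum is $\text{const}-\sum x_i$. Every value of $\sum_{i<k}1/n_i$ therefore gives a different point of the front.

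It remains to count these values. An integer at most $n$ has at most one prime factor above $\sqrt n$, counted with multiplicity. Call this its *large prime*. By Mertens' theorem, the number of integers in $[\lambda m,2\lambda m]$ that have one is at least
$$\sum_{\substack{\sqrt n<q\le n^{2/3}\\ q\text{ prime}}}\lfloor\lambda m/q\rfloor=\Omega(n).$$
Each large prime divides at most $\sqrt n$ of them. So there are $\Omega(n^{k-1})$ sets of $k-1$ such integers with distinct large primes.

Suppose two of these sets have the same sum of reciprocals, and let $qu$ be an element of the first, with large prime $q$. The denominator of the sum is divisible by $q$, so the second set has an element $qu'$. No other element of either set is divisible by $q$. Thus the denominator of $1/(qu)-1/(qu')$ is prime to $q$, which forces $u\equiv u'\pmod q$. As $u,u'<\sqrt n<q$, we have $u=u'$. The two sets are therefore equal.

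For $p=2$, these instances have rational coordinates of $O(\log n)$ bits. The output size alone then proves the claim about algorithms. ∎

### A.3 Two clusters

Suppose there are $R$ red and $B$ blue points. Identify a pattern with $z=(a,b)$, the red and blue counts of cluster 1. A *row* is a set of points with equal $b$.

Sorting each color by its difference of payments shows that $c(a,b)=u(a)+v(b)$ for convex sequences $u,v$. Every such pair occurs, up to a constant: take the increments of $u$ and $v$ as the payments in cluster 1.

For upper bounds we may assume that $u$ and $v$ are strictly convex. Indeed, a fairness value $F$ is on the front exactly when the least cost under $f\le F$ is smaller than under $f<F$. This survives adding a tiny multiple of $a^2+b^2$.

Put $s=a+b$ and $g=(Rb-Ba)/n$. The red shares of the clusters deviate from $R/n$ by
$$e_1=|g|/s,\qquad e_2=|g|/(n-s),$$
taken as zero for an empty cluster. Egalitarian and Utilitarian equal $h(\max(e_1,e_2))$, and the summed objectives equal $h(e_1)+h(e_2)$. Here $h(e)$ is the maximum, or the sum, of $(e-\delta\pi_1)^+$ and $(e-\delta\pi_2)^+$. It is convex and piecewise linear, with slopes in $\{0,1,2\}$.

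At most $n+1$ patterns have $g=0$. By exchanging the clusters, it suffices to count in
$$U=\{(a,b)\in[0,R]\times[0,B]:a<\rho b\},\qquad\rho=R/B.$$
On $U$ define
$$r=\frac ab<\rho,\qquad\tilde r=\frac{B-b}{R-a}<\frac1\rho.$$
Balance equals $\min(r,\tilde r)$ there. All five objectives extend by their formulas to the real points of $U$. They are *monotone*: $f$ does not increase when $r$ and $\tilde r$ both weakly increase.

**Lemma A.2** (after [11]). *Take $M$ disjoint intervals of length $\varepsilon$ inside an interval of length at most 1. Let $t_J$ be the least denominator of a fraction in interval $J$. Then $\sum_Jt_J=O(\sqrt M/\varepsilon)$.*

*Proof.* If $t_J>q\ge1$, then $J$ lies between consecutive Farey fractions of order $q$. Their denominators $t\le t'$ satisfy $t+t'>q$, so the gap has length $1/(tt')<2/(tq)$. Hence $t<2/(\varepsilon q)$. For each $t$ there are $O(t)$ relevant gaps, so all these gaps have total length $O(1/(\varepsilon q^2))$.

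Thus $O((\varepsilon q)^{-2})$ of the intervals have $t_J>q$. Summing the minimum of this bound and $M$ over $q\ge0$ gives $O(M+\sqrt M/\varepsilon)$. Finally, $M\le1/\varepsilon$. ∎

**Lemma A.3.** *Let $f$ be monotone. Suppose that $D\subseteq U$ meets each row in an interval, and that on $D$ the value of $f$ depends only on $r$. Then $D$ contains $O(n^{4/3})$ undominated patterns.*

*Proof.* Partition $[0,\rho)$ using the intervals $[\rho-2^{1-i},\rho-2^{-i})$ and $[\rho-i-1,\rho-i)$ for $i\ge1$. Each part $I$ has length $|I|\le1$, and $\rho-r$ varies over it by a factor of at most 2.

Fix $I$, and *mark* the undominated patterns in $D$ with $r\in I$. They lie in rows $1\le b\le N$, where $N=n/(1+\inf I)$. Ratios of distinct patterns in a row differ by at least $1/N$.

Fix an integer $m\ge1$ and put $\varepsilon=m/N$. In each row with at least $4m+1$ marked patterns, choose a *median*, with at least $2m$ marked patterns on either side. The marked ratios of that row extend at least $2\varepsilon$ to both sides of the median's ratio.

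Cut the real line into half-open cells of length $\varepsilon$. If a cell $J$ contains a median's ratio, the next cell $J^+$ lies in $I$. Let $\sigma/t$ be a fraction of least denominator in $J^+$.

**Claim.** *The rows of any two medians with ratios in $J$ differ by at most $2t$.*

Suppose instead that their rows are $b$ and $b'>b+2t$. Let $z=(a,b)$ be the median of row $b$, and let $z'=(a',b')$ be the rightmost marked pattern of row $b'$. Then
$$r(z)\le\sigma/t\le r(z').$$
Put $w=(\sigma,t)$. We have $a+\sigma\le(\sigma/t)(b+t)\le a'$, so $z\le z+w\le z'$ coordinatewise. Both $z+w$ and $z'-w$ are thus patterns, and strict convexity gives
$$c(z+w)+c(z'-w)<c(z)+c(z'). \tag{2}$$

First we show that $f(z+w)\le f(z)$. The real point $y=(r(z)b',b')$ lies between two marked patterns of row $b'$. So $y\in D$ and $f(y)=f(z)$. The ratio of $z+w$ lies between $r(z)=r(y)$ and $\sigma/t<\rho$.

The function $\tilde r$ is nondecreasing in $a$. It decreases along rays from the origin in $U$, since the derivative of $(B-b)/(R-rb)$ in $b$ has the sign of $rB-R<0$. Therefore
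$$\tilde r(z+w)\ge\tilde r\big(r(z)(b+t),\,b+t\big)\ge\tilde r(y).$$
Monotonicity gives $f(z+w)\le f(y)=f(z)$.

Next we show that $f(z'-w)\le f(z')$. The point $z'-w$ lies in $U$, because
$$\rho(b'-t)-(a'-\sigma)=b'(\rho-r(z'))-t(\rho-\sigma/t)>0.$$
Here we used $b'>2t$ and the factor-2 property of $I$. From $\sigma/t\le r(z')$ we get $r(z'-w)\ge r(z')$. From $t/\sigma>1/\rho>\tilde r(z')$ we get $\tilde r(z'-w)\ge\tilde r(z')$. Monotonicity applies again.

Since $z$ and $z'$ are undominated, $c(z+w)\ge c(z)$ and $c(z'-w)\ge c(z')$. This contradicts (2) and proves the claim.

Each cell $J$ thus accounts for at most $2t+1$ medians. Apply Lemma A.2 to the at most $|I|/\varepsilon$ cells $J^+$. It shows that $O(|I|^{1/2}(N/m)^{3/2})$ rows have at least $4m+1$ marked patterns. The number of marked patterns is therefore at most
$$4N+4\sum_{m\ge1}\min\Big\{N,\,O\big(|I|^{1/2}(N/m)^{3/2}\big)\Big\}=O\big(N+N^{4/3}|I|^{1/3}\big).$$

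Now sum over $I$. Patterns in $U$ satisfy $\rho-r\ge n^{-2}$, so only $O(\log n)$ parts of the first kind matter, and their lengths are at most $2^{-i}$. Parts of the second kind contribute $O\big(\sum_{j\le n}(n/j+(n/j)^{4/3})\big)$. The total is $O(n^{4/3})$. ∎

*Proof of Theorem 3.3.* **Upper bound.** Exchanging both the clusters and the colors preserves the form of $U$. It swaps $r$ with $\tilde r$, and $s$ with $n-s$.

For Egalitarian and Utilitarian, it therefore suffices to apply Lemma A.3 to $D=U\cap\{s\le n/2\}$. There $f=h(e_1)$ depends only on $r$.

For Balance, it suffices to treat $r\le\tilde r$, that is, $a(R-a)\le b(B-b)$. Splitting this region at $a=R/2$ gives two sets to which Lemma A.3 applies.

**Lower bound.** Let $m$ be large, $R=B=4m$, and
$$c(a,b)=a+\frac{(b-2m)^2}{2m}.$$
For $\theta\in[1/4,1/2]$, let $C(\theta)$ be the least cost of a pattern with balance at least $\theta$. With $V(\theta)=2m\theta-m\theta^2/2$, we have the identity
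$$c(a,b)=V(\theta)+(a-\theta b)+\frac{(b-(2-\theta)m)^2}{2m}. \tag{3}$$
In particular $C(\theta)\ge V(\theta)$.

Put $Q=\lfloor m^{1/3}\rfloor$. Call $\theta$ *good* if it is within $1/(8Q^2)$ of a reduced fraction with denominator $t\in[Q,2Q]$. There are $\Omega(Q^2)$ such fractions in $[1/4,1/2]$, at mutual distance at least $1/(4Q^2)$. So the good values have measure $\Omega(1)$.

For good $\theta$, let $b$ run through the $t$ consecutive integers starting at $\lceil(2-\theta)m\rceil$. The residues $\theta b\bmod1$ are within $1/(4Q)$ of $t$ equally spaced points on the circle. Hence one of these $b$ satisfies $\lceil\theta b\rceil-\theta b\le2/Q$.

Take $a=\lceil\theta b\rceil$. As $a\le b\le2m$, cluster 1 has balance at least $\theta$ and cluster 2 has balance at least $1/2$. By (3),
$$V(\theta)\le C(\theta)\le V(\theta)+\frac2Q+\frac{2Q^2}m\le V(\theta)+\frac4Q.$$
Since $V'\ge m$, the good $\theta$ sharing one value of $C$ lie in an interval of length $4/(Qm)$. Thus $C$ takes $\Omega(Qm)=\Omega(n^{4/3})$ values, and each is the cost of a point on the Balance front.

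All but at most one of these points have balance below $1/2$. As $R=B$, Balance equals $(1-2e)/(1+2e)$ with $e=\max(e_1,e_2)$, so these points have $e>1/6$. Egalitarian and Utilitarian are positive multiples of $(e-\delta/2)^+$. The same patterns are therefore undominated for them too. ∎

*Proof of Theorem 3.4.* **Upper bound.** By symmetry we work in $U\cap\{s\le n/2\}$, where $e_1\ge e_2$. The part with $h(e_2)=0$ is convex and has $f=h(e_1)$, so Lemma A.3 covers it.

Split the rest according to the linear pieces of $h$ that contain $e_1$ and $e_2$. This gives at most four convex regions. On each, $f=\text{const}+F$, where
$$F=\mu e_1+\nu e_2=\frac g{\varphi(s)}\le2,\qquad\varphi(s)=\frac{s(n-s)}{\mu(n-s)+\nu s},\qquad\mu,\nu\in\{1,2\}.$$
We have $\varphi(s)\le s$ and
$$\varphi''(s)=-\frac{2\mu\nu n^2}{(\mu(n-s)+\nu s)^3}\le-\frac1{4n}. \tag{4}$$

Choose one pattern for each front point arising in a region. Classify these patterns by their parities, by the power of two $S$ with $S\le s<2S$, and by $j=\lfloor SF\rfloor\le2S$. A class has at most three patterns for each value of $s$, since $g$ moves in unit steps and $\varphi(s)/S\le2$. Classes with $j=0$ therefore have size $O(S)$.

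Let $P,Q$ lie in one class with $j\ge1$ and $F_P<F_Q$, and let $M$ be their midpoint. Subscripts denote values at these patterns. Lemma A.1 gives $F_M>F_P$. By (4),
$$\frac{F_P\varphi_P+F_Q\varphi_Q}2=g_M>F_P\varphi_M\ge F_P\Big(\frac{\varphi_P+\varphi_Q}2+\frac{(s_P-s_Q)^2}{32n}\Big).$$
Since $(F_Q-F_P)\varphi_Q/2\le1$ and $F_P\ge j/S$, we obtain $(s_P-s_Q)^2<32nS/j$. The class thus has $O(\sqrt{nS/j})$ members. Summing over $j$ gives $O(S\sqrt n)$, and summing over $S$ gives $O(n^{3/2})$.

**Lower bound.** Let $n$ be a large even square and $R=B=n/2$. Use the coordinates $y=b-a$ and $x=s-n/2$, and the linear cost
$$c=-y-\frac x{4\sqrt n}.$$
When $y>0$, both clusters are nonempty and
$$e_1+e_2=\frac{2\Phi}n,\qquad\text{where }\Phi=\frac y{1-4x^2/n^2}.$$
Up to a positive factor, either objective is at least $2\Phi/n-\delta$, with equality if $e_1,e_2\ge\delta/2$.

Consider the $\Omega(n^{3/2})$ patterns with $n/8\le y\le n/4$ and $0\le x\le\sqrt n/2$. They have $e_1,e_2\ge1/16>\delta/2$ and $\Phi\le y+1/2$. Suppose $(x',y')$ is no worse than one of them in both objectives.

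The cost inequality gives $y'\ge y-\sqrt n/8\ge n/16$. The fairness inequality then gives $y'\le\Phi'\le\Phi$, so $y'=y-j$ for an integer $j\ge0$. If $j\ge1$, the cost inequality forces $x'\ge4j\sqrt n$, and
$$\Phi'\ge y'\Big(1+\frac{4x'^2}{n^2}\Big)\ge y-j+4j^2>\Phi,$$
a contradiction. If $j=0$, then $x'\ge x\ge0$ and $\Phi'\le\Phi$ force $x'=x$. So these patterns give distinct points of the front. ∎

*Proof of Theorem 3.5.* Sort the payment differences and compute prefix sums. We can then evaluate the convex piecewise-linear extension of $c$, and a subgradient, in time polynomial in $L$, $\log n$ and the length of the query point.

Each condition $f\le F$ describes the integer points of an explicit convex set. For Balance, Egalitarian and Utilitarian, this set is a polygon.

A summed objective is the maximum of at most nine functions $\mu e_1+\nu e_2-\tau$, with $\mu,\nu\in\{0,1,2\}$ and $\tau\ge0$. For $F\ge0$, each nonconstant one gives the constraint $|g|\le(F+\tau)\varphi(s)$. Here $\varphi$ is concave by (4), or linear if $\mu\nu=0$. Tangent lines provide separation.

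In fixed dimension, given a separation oracle for a compact convex subset of $[0,n]^d$, one can find an integer point in it or report that there is none, in oracle time polynomial in $\log n$ [14, Section 6.7]. Each query $(C,F)$ therefore takes time $(L+\log n)^{O(1)}$. Distinct fairness values differ by at least $2^{-O(L+\log n)}$, so the listing procedure of Section A.1 gives the stated bound. ∎

### A.4 Many clusters

*Proof of Theorem 3.6.* Balance takes $O(n^2)$ values, as observed in [1].

For the lower bound, take clusters $M,Z,G_1$, and clusters $D_j,E_j,G_j$ for $2\le j\le m$. Tie one point of each color to $M$, one of each to $G_1$, and $m$ of each to $Z$. For $2\le j\le m$, put $\gamma_j=\log\frac j{j-1}$ and add five points:

| Point | Color | Allowed clusters | Nonzero payment |
|---|---|---|---|
| $x_j$ | red | $D_j$, $M$ | none |
| $y_j$ | blue | $D_j$, $G_j$ | none |
| $x'_j$ | red | $E_j$, $G_j$ | $\gamma_j$ in $G_j$ |
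| $y'_j$ | blue | $E_j$, $G_{j-1}$ | none |
| $z_j$ | blue | $Z$, $M$ | $-\gamma_j$ in $M$ |

There are $n=7m-1$ points. In a legal assignment of positive balance, every cluster with a blue point has a red point. Hence
$$x_j\in M\;\Rightarrow\;y_j\in G_j\;\Rightarrow\;x'_j\in G_j\;\Rightarrow\;y'_j\in G_{j-1}\;\Rightarrow\;x'_{j-1}\in G_{j-1},$$
where the last step applies for $j\ge3$.

Let $M$ contain $a$ red and $b$ blue points. If $a\ge2$, it contains some $x_j$ with $j\ge a$. So the red points pay at least $\gamma_2+\dots+\gamma_a=\log a$, a bound that is trivial for $a=1$. The $\gamma_j$ decrease, so the blue points pay at least $-\log b$. The cost is thus at least $\log(a/b)$, and hence at least the logarithm of the balance.

Conversely, let $1\le a\le b/2$ and $b\le m$. Send $x_j,y_j,x'_j,y'_j$ to their second allowed cluster when $j\le a$, and to their first otherwise. Send $z_j$ to $M$ exactly when $j\le b$. Every nonempty cluster other than $M$ has balance at least $1/2$. The assignment has balance $a/b$ and cost $\log(a/b)$, so it is undominated. There are $\Omega(m^2)$ distinct such fractions. ∎
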